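# Distance from Outer γ-Convex Sets to Convex Subsets of Their Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bounded convex subset $K$ of a normed linear space $X$, let $\omega(K)$ be the supremum of the distances between $K$ and the outer $\gamma$-convex sets whose convex hull contains $K$. We show that if $X$ has type $p>1$, then $\omega(K)$ is exponentially small in $\kappa\delta+\kappa^2A$, where $\delta$ is the diameter of $K$, $A$ measures the area of the largest triangle in $K$, and $\kappa=\sqrt{1-1/p}/\gamma$. Suppose that $K$ is compact and that its affine hull is finite-dimensional and different from $X$. Then this exponent, taken at the supremal type of $X$, is optimal up to a factor depending only on $\dim K$, and $\omega(K)=\gamma$ if $X$ has no type $p>1$. In every normed space, however, a closed outer $\gamma$-convex set meets each straight line lying in its closed convex hull. Two consequences for the minimization of outer $\gamma$-convex functions are given.

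## 1. Introduction

Let $X\ne\{0\}$ be a real normed linear space, let $\gamma>0$, and write $x_\lambda:=(1-\lambda)x_0+\lambda x_1$. Phu and An [11] called $M\subseteq X$ *outer $\gamma$-convex* if any $x_0,x_1\in M$ admit numbers

$$0=\lambda_0\le\lambda_1\le\dots\le\lambda_k=1,\qquad(\lambda_{i+1}-\lambda_i)\|x_0-x_1\|\le\gamma,\tag{1.1}$$

with all $x_{\lambda_i}\in M$. Such a set has the property

$$(H_\gamma)\qquad\text{each closed subsegment of length }\gamma\text{ of a segment with ends in }M\text{ meets }M.$$

This is lost when the ends merely belong to $\operatorname{conv}M$. For example, the plane set

$$\{(x,y):\ x\ge0,\ \tfrac{\gamma}{4}e^{-12x/\gamma}\le|y|\le\tfrac{\gamma}{4}\}\tag{1.2}$$

is outer $\gamma$-convex (see Sec. 4) and misses a whole half-line of its convex hull. But it approaches this half-line exponentially fast. We therefore ask: *How far can an outer $\gamma$-convex set stay from a large convex part of its own hull?* For a nonempty bounded convex set $K$, this amounts to determining

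$$\omega(K):=\sup\{\operatorname{dist}(K,M):\ M\text{ is outer }\gamma\text{-convex},\ K\subseteq\operatorname{conv}M\},$$

where $\operatorname{dist}(K,M):=\inf\{\|x-y\|:x\in K,\ y\in M\}$.

To our knowledge, the closest earlier work is that of Phu [10], who estimated the distance from a single point of $\operatorname{conv}M$ to $M$ by means of the self-Jung constant. We claim no novelty for single points or for the bound $\omega(K)\le\gamma$. For approximately convex sets, the distance from single points of the hull is related to B-convexity by results of Bruck [2], Casini and Papini [3], and Dilworth, Howard and Roberts [4]. Estimates of this kind do not improve when $K$ grows. Indeed, two parallel lines form an approximately convex set which keeps a fixed distance from the line midway between them.

Our answer involves two quantities of $K$, namely

$$\delta(K):=\operatorname{diam}K,\qquad A(K):=\sup_{a,b,c\in K}\|b-a\|\operatorname{dist}(c,\operatorname{aff}\{a,b\}).$$

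In a Euclidean space, $A(K)$ is twice the supremum of the areas of the triangles in $K$. Recall that $X$ has *type* $p\in[1,2]$ with constant $T$ if $\mathbb E\|\sum\epsilon_ix_i\|^p\le T^p\sum\|x_i\|^p$ for all finite families $(x_i)$ in $X$, where the $\epsilon_i$ are independent symmetric signs. Let $p_X$ be the supremum of such $p$, and put

$$\kappa_p:=\frac{\sqrt{1-1/p}}{\gamma},\qquad\Lambda_p(K):=\kappa_p\,\delta(K)+\kappa_p^2\,A(K).$$

If $X$ has type $p>1$ with constant $T$, then Proposition 3.4 gives

$$\omega(K)\le\varepsilon_p(K):=6T\gamma\exp\big(-10^{-4}\Lambda_p(K)\big).\tag{1.3}$$

If $K$ is compact and $\operatorname{aff}K\neq X$ has finite dimension $d$, then Proposition 4.1 gives

$$\omega(K)\ge\frac{\gamma}{4}\exp\big(-10^{4}d\,\Lambda_{p_X}(K)\big),\qquad\text{and}\qquad\omega(K)=\gamma\ \text{ if }p_X=1.\tag{1.4}$$

Thus, for such $K$ and $p_X>1$, the quantity $\ln(\gamma/\omega(tK))$ grows like $t$ if $d=1$ and like $t^2$ for every $d\ge2$. For $p_X=1$, as in $\ell_1$, the distance does not decay at all. Nevertheless, in any normed space, a closed outer $\gamma$-convex set cannot miss an entire line of its hull (Proposition 5.1).

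Both (1.3) and (1.4) are reduced to an inequality for real functions, which is studied in Sec. 2. In Sec. 5 we derive a Liouville property of outer $\gamma$-convex functions and an estimate for the error of convex relaxation.

## 2. Steep Functions

**Definition 2.1.** *Let $S\subseteq X$ be convex and $0<\theta<1$. A function $\varphi:S\to[0,1]$ is called $\theta$-steep if*

$$\varphi(x_{1/2})\le\theta\,\frac{\varphi(x_0)+\varphi(x_1)}{2}\quad\text{whenever }x_0,x_1\in S,\ \|x_0-x_1\|\ge6\gamma.$$

We first show that such a function is very small in the middle of a large segment or triangle.

**Proposition 2.1.** *If $\varphi$ is $\theta$-steep on a segment of length $\ell$ with midpoint $z$, then*

$$\varphi(z)\le2\exp\big(-m\sqrt{2\ln(1/\theta)}\big),\qquad m:=\lfloor\ell/(6\gamma)\rfloor.$$

*Proof.* Let $h$ be parallel to the segment with $\|h\|=3\gamma$, and define $\beta>0$ by $\theta\cosh\beta=1$. The numbers

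$$v_j:=\varphi(z+jh)-\frac{\cosh\beta j}{\cosh\beta m},\qquad|j|\le m,$$

satisfy $v_{\pm m}\le0$ and $v_j\le\theta(v_{j-1}+v_{j+1})/2$ for $|j|<m$. Since $\theta<1$, their maximum cannot be positive. Hence $\varphi(z)\le2e^{-\beta m}$. It remains to note that $1/\theta=\cosh\beta\le e^{\beta^2/2}$. ■

In a triangle we may choose the direction of each step, but not its sign. This is the situation of Spencer's balancing game [13], which Kohn and Serfaty [8] connected with motion by curvature. The level curves used in the next proof are modelled on Angenent's oval solution of that motion [1].

We also use John's theorem [7]: every $d$-dimensional normed space has a Euclidean norm satisfying $|x|\le\|x\|\le\sqrt d\,|x|$.

**Proposition 2.2.** *Let $S$ be a triangle with $A(S)>72\gamma\,\delta(S)$. Then there is $z\in S$ such that*

$$\{x\in\operatorname{aff}S:\|x-z\|\le2\gamma\}\subseteq S\tag{2.1}$$

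*and every $\theta$-steep function $\varphi$ on $S$ satisfies $\varphi(z)\le\theta^{\,A(S)/(1728\gamma^2)-1}$.*

*Proof.* Equip the plane of $S$ with a Euclidean norm such that $|x|\le\|x\|\le\sqrt2|x|$. Let $\ell$ be the Euclidean length of the longest side and $h\le\ell$ the corresponding altitude. Then $A(S)\le2\ell h$ and $\ell\le\delta(S)$. The triangle contains a rectangle with half-sides $U:=\ell/4$ and $W:=h/4$, and

$$U\ge W>9\gamma,\qquad UW\ge A(S)/32.$$

Its center $z$ fulfills (2.1). Take $z$ as the origin and $W$ as the unit of length, so that the rectangle is given by $|s|\le U/W$, $|t|\le1$. Put

$$\varepsilon:=\frac{3\gamma}{W}<\frac13,\qquad\tau(s,t):=\frac{1-t^2}{\cosh s}.$$

We claim that each point $(s,t)$ with $|t|<1$ admits a unit vector $(u,v)$ such that both points $(s',t')=(s,t)\pm\varepsilon(u,v)$ satisfy

$$\tau(s',t')\ge(1-2\varepsilon^2)\,\tau(s,t)\ge e^{-2.4\varepsilon^2}\tau(s,t).\tag{2.2}$$

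Write $\tau:=\tau(s,t)$ and $b:=1-t^2=\tau\cosh s\in\,]0,1]$. Choose $(u,v)$ with $\tau u\sinh s+2tv=0$. Then $|2tv|\le b$, and therefore

$$v^2=t^2v^2+bv^2\le b(\tfrac14+v^2).$$

In Taylor's formula for $\tau\cosh s'+t'^2$ the first-order terms cancel. Since $e^\varepsilon<1.4$ and $b\le e^\varepsilon\tau\cosh s'$, we obtain

$$\tau\cosh s'+t'^2\le1+\tfrac12e^\varepsilon\varepsilon^2u^2b+\varepsilon^2v^2\le1+\tfrac54\varepsilon^2b\le1+2\varepsilon^2\tau\cosh s'.$$

This is the first inequality in (2.2). The second holds because $\varepsilon<1/3$.

Let $n:=\lfloor U/(6W\varepsilon^2)\rfloor=\lfloor UW/(54\gamma^2)\rfloor$. Any point reached from $z$ by at most $n$ such steps satisfies

$$\tau\ge e^{-0.4\,U/W}\ge\frac1{\cosh(U/W)},$$

where $U/W\ge1$ was used. Hence it lies in the rectangle. The two possible results of a step are at least $6\gamma$ apart in the norm of $X$. Start with $z_0:=z$, and always let $z_{j+1}$ be the result with the larger value of $\varphi$. Then $\varphi(z_j)\le\theta\varphi(z_{j+1})$, so $\varphi(z)\le\theta^n$. Finally, $n\ge A(S)/(1728\gamma^2)-1$. ■

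The following construction shows that, in a fixed dimension, these orders of decay cannot be improved.

**Proposition 2.3.** *Let $K$ be a compact convex set of finite dimension $d$, and let $k>0$. There is a continuous function $\varphi:K\to\,]0,1]$ such that*

$$\cosh(k\|x_0-x_1\|)\,\varphi(x_{1/2})\le\frac{\varphi(x_0)+\varphi(x_1)}2\quad\text{for all }x_0,x_1\in K,\tag{2.3}$$

$$\varphi\ge\exp\big(-8\sqrt d\,k\,\delta(K)-128\,d\,k^2A(K)\big).\tag{2.4}$$

*Proof.* For $d=0$ take $\varphi=1$. Otherwise, translate $K$ so that $0,b\in K$ with $\|b\|=\delta(K)$. Choose a Euclidean norm on $\operatorname{span}K$ with $8k\|x\|\le|x|\le8k\sqrt d\,\|x\|$. Write $x=se+v$, where $e:=b/|b|$ and $v\perp e$. On $K$ we have

$$|s|\le U:=8k\sqrt d\,\delta(K),\qquad|v|\le W:=8k\sqrt d\,A(K)/\delta(K),$$

and $W\le U$ because $A(K)\le\delta(K)^2$. With $w:=1+W$, define

$$\psi(x):=w\sqrt{w^2+s^2}-w^2+|v|^2.$$

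Then $0\le\psi\le wU+W^2\le U+2UW$ on $K$. Consequently, $\varphi:=\exp(\psi-U-2UW)$ takes values in $]0,1]$ and fulfills (2.4).

The derivatives of $\psi$ along a Euclidean unit vector $ue+h$, $h\perp e$, are

$$\psi'=\frac{wsu}{\sqrt{w^2+s^2}}+2\langle v,h\rangle,\qquad\psi''=\frac{w^3u^2}{(w^2+s^2)^{3/2}}+2|h|^2.$$

At a point of $K$ there are three possibilities.

- If $|h|\ge1/5$, then $\psi''\ge0.08$.
- If $|h|<1/5$ and $|s|\le w$, then $u^2>0.96$ and $\psi''\ge0.96\cdot2^{-3/2}$.
- If $|h|<1/5$ and $|s|>w$, then $|\psi'|\ge w(\sqrt{0.48}-0.4)>1/4$.

In each case, $\varphi''=(\psi''+\psi'^2)\varphi\ge\varphi/16$.

For $x_0\ne x_1$, let $g(t)$ be the average of $\varphi$ over the two points of $[x_0,x_1]$ at Euclidean distance $t$ from $x_{1/2}$. Since $g''\ge g/16$ and $g'(0)=0$, the quotient $g(t)/\cosh(t/4)$ is nondecreasing. Taking $t=|x_0-x_1|/2\ge4k\|x_0-x_1\|$ yields (2.3). ■

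## 3. Upper Estimates

In order to treat sets and functions together, we admit the value $+\infty$. Let $D\subseteq X$ be convex. Following [11], we call $f:D\to\mathbb R\cup\{+\infty\}$ *outer $\gamma$-convex* if any $x_0,x_1\in\operatorname{dom}f:=\{f<+\infty\}$ admit numbers (1.1) such that

$$f(x_{\lambda_i})\le(1-\lambda_i)f(x_0)+\lambda_if(x_1)\quad\text{for all }i.\tag{3.1}$$

Throughout this section, $f$ is outer $\gamma$-convex and lower semi-continuous, and all random vectors take finitely many values. The *convex envelope* of $f$ is

$$\operatorname{conv}f(z):=\inf\{\mathbb Ef(\eta):\ \eta\text{ is a random vector in }\operatorname{dom}f,\ \mathbb E\eta=z\}.$$

We begin by concentrating a random vector near its mean. The device of minimizing a variance is familiar from measures of nonconvexity (see [5]).

**Proposition 3.1.** *Let $\Phi:X\to\mathbb R$ be convex and continuous, and let $\eta$ be a random vector in $\operatorname{dom}f$ with mean $z$. Then there is a random vector $\xi$ in $\operatorname{dom}f$ such that*

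$$\mathbb E\xi=z,\qquad\|\xi-z\|\le\gamma,\qquad\mathbb Ef(\xi)\le\mathbb Ef(\eta),\qquad\mathbb E\Phi(\xi)\le\mathbb E\Phi(\eta).$$

*Proof.* Let $P$ be the convex hull of the values of $\eta$, and let $|\cdot|$ be a Euclidean norm on $\operatorname{span}P$. By lower semi-continuity, the set

$$G:=\{(x,t):x\in P,\ f(x)\le t\le\max f(\eta)\}$$

is compact. So is the convex hull of its finite-dimensional image under $(x,t)\mapsto(x,t,\Phi(x),|x|^2)$. Hence, among the random vectors $(\xi,\tau)$ in $G$ with

$$\mathbb E\xi=z,\qquad\mathbb E\tau\le\mathbb Ef(\eta),\qquad\mathbb E\Phi(\xi)\le\mathbb E\Phi(\eta),$$

there is one which minimizes $\mathbb E|\xi|^2$.

Suppose that it takes, with positive probability, two values $(x_0,t_0)$ and $(x_1,t_1)$ with $\|x_0-x_1\|>\gamma$. By (3.1), $(x_\lambda,t_\lambda)\in G$ for some $\lambda\in\,]0,1[$. Move small masses $(1-\lambda)\varepsilon$ and $\lambda\varepsilon$ from these two values to $(x_\lambda,t_\lambda)$. This preserves the constraints and strictly decreases $\mathbb E|\xi|^2$, a contradiction. Thus the values of $\xi$ form a set of diameter at most $\gamma$, whose convex hull contains $z$. ■

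The next assertion links outer $\gamma$-convexity with steep functions. Its proof averages independent random vectors, as in Maurey's empirical method [12]. The difficulty is that (3.1) does not let us choose the weights, which may depend on the vectors being averaged. We overcome this by comparing them with independent weights.

**Proposition 3.2.** *Let $X$ have type $p>1$ with constant $T$, and put $\theta:=(3/4)^{p-1}$. Let $S\subseteq D$ be a segment or a triangle on which $\operatorname{conv}f<\alpha\in\mathbb R$. Then there is a $\theta$-steep function $\varphi$ on $S$ with the following property: for all $z\in S$ and $t>\varphi(z)$, some random vector $\xi$ in $\operatorname{dom}f$ satisfies*

$$\|\xi-z\|\le\gamma,\qquad\mathbb Ef(\xi)\le\alpha,\qquad\mathbb E\operatorname{dist}(\xi,\operatorname{aff}S)\le2T\gamma\,t^{1/p}.\tag{3.2}$$

*Proof.* We may assume $0\in S$. Let $Q:X\to Y:=X/\operatorname{span}S$ be the quotient map. The space $Y$ also has type $p$ with constant $T$. For $z\in S$, denote by $R(z)$ the family of random vectors $\xi$ in $\operatorname{dom}f$ with

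$$\mathbb E\xi=z,\qquad\|\xi-z\|\le\gamma,\qquad\mathbb Ef(\xi)\le\alpha.$$

It is nonempty by Proposition 3.1.

By a *weighted sum* we mean an expression $V=\sum_{j=1}^Nw_jy_j$ with the following properties: the $y_j$ are random vectors in $Y$ with $\mathbb Ey_j=0$ and $\|y_j\|\le\gamma$, $w=(w_j)$ is a random vector in $[0,1]^N$, and $w,y_1,\dots,y_N$ are independent. Its *size* is $t:=\mathbb E\sum w_j^p$. Condition on $w$ and symmetrize with independent copies $y_j'$ of the $y_j$. This gives

$$\mathbb E\|V\|^p\le\mathbb E\Big\|\sum_j\epsilon_jw_j(y_j-y_j')\Big\|^p\le(2T\gamma)^p\,t.\tag{3.3}$$

We say that $V$ *dominates* $z$ if, for each continuous convex $\Phi:Y\to\mathbb R$, there is $\xi\in R(z)$ with $\mathbb E\Phi(Q\xi)\le\mathbb E\Phi(V)$. Let $\varphi(z)$ be the infimum of the sizes of the weighted sums dominating $z$. For $\xi\in R(z)$, the sum $V=1\cdot Q\xi$ dominates $z$, so $\varphi(z)\le1$. The choice $\Phi=\|\cdot\|$ and (3.3) give (3.2). It remains to show that $\varphi$ is $\theta$-steep.

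Let $x_0,x_1\in S$ with $\|x_0-x_1\|\ge6\gamma$ be dominated by weighted sums $V_0,V_1$ of sizes $t_0,t_1$. Realize the two sums independently of each other and of a random number $\mu$ uniformly distributed on $\{1/4,3/4\}$. Then $V:=(1-\mu)V_0+\mu V_1$ is a weighted sum of size

$$\big((1/4)^p+(3/4)^p\big)\frac{t_0+t_1}2\le\theta\,\frac{t_0+t_1}2.$$

Thus it suffices to prove that $V$ dominates $x_{1/2}$.

Given $\Phi$, consider the continuous convex function

$$\Psi(u,v):=\tfrac12\Phi(\tfrac34u+\tfrac14v)+\tfrac12\Phi(\tfrac14u+\tfrac34v).$$

Apply the domination of $x_0$ to $u\mapsto\mathbb E\Psi(u,V_1)$ to get $\xi_0\in R(x_0)$. Then apply the domination of $x_1$ to $v\mapsto\mathbb E\Psi(Q\xi_0,v)$ to get $\xi_1\in R(x_1)$. Taking the two arguments of $\Psi$ independent in each term, we have

$$\mathbb E\Psi(Q\xi_0,Q\xi_1)\le\mathbb E\Psi(Q\xi_0,V_1)\le\mathbb E\Psi(V_0,V_1)=\mathbb E\Phi(V).\tag{3.4}$$

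Each value $(a_0,a_1)$ of $(\xi_0,\xi_1)$ satisfies $\|a_0-a_1\|\ge4\gamma$. Hence the numbers $\lambda_i$ provided by (3.1) for $a_0,a_1$ include one in $[1/4,1/2]$ and one in $[1/2,3/4]$. Conditionally on $(\xi_0,\xi_1)=(a_0,a_1)$, choose $\lambda$ from these two numbers at random with mean $1/2$, and put $\eta:=a_\lambda$. Then

$$\mathbb E\eta=x_{1/2},\qquad\mathbb Ef(\eta)\le\tfrac12\mathbb Ef(\xi_0)+\tfrac12\mathbb Ef(\xi_1)\le\alpha.$$

On $[1/4,3/4]$, the convex function $\lambda\mapsto\Phi(Qa_\lambda)$ lies below its chord. Therefore the conditional mean of $\Phi(Q\eta)$ is at most $\Psi(Qa_0,Qa_1)$, and (3.4) yields $\mathbb E\Phi(Q\eta)\le\mathbb E\Phi(V)$. Finally, Proposition 3.1, applied to $\eta$ and $\Phi\circ Q$, gives the required element of $R(x_{1/2})$. ■

We can now combine this with the results of Sec. 2. Recall that $\varepsilon_p(K)$ is defined in (1.3).

**Proposition 3.3.** *Let $X$ have type $p>1$ with constant $T$. If $K\subseteq D$ is nonempty, bounded and convex, and $\operatorname{conv}f\le\alpha\in\mathbb R$ on $K$, then*

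$$\inf_{x\in D}\big(f(x)+r\operatorname{dist}(x,K)\big)\le\alpha+r\,\varepsilon_p(K)\quad\text{for all }r\ge0.\tag{3.5}$$

*Proof.* Call a number *admissible* if (3.5) holds with this number in place of $\varepsilon_p(K)$. The admissible numbers form a closed set, which contains every number exceeding one of its elements. By Proposition 3.1, $\gamma$ is admissible. Put $q:=1-1/p\le1/2$, $\kappa:=\kappa_p$ and $\theta:=(3/4)^{p-1}$.

Let $S\subseteq K$ be a segment or a triangle, and let $z\in S$ fulfill (2.1). If $\|x-z\|\le\gamma$, then a nearest point to $x$ in $\operatorname{aff}S$ belongs to $S$, so that $\operatorname{dist}(x,K)\le\operatorname{dist}(x,\operatorname{aff}S)$. Apply Proposition 3.2 with $\alpha'>\alpha$ and let $\alpha'\to\alpha$. It follows that $2T\gamma\,b^{1/p}$ is admissible whenever $\varphi(z)\le b$ holds for all $\theta$-steep functions $\varphi$ on $S$.

First let $S$ be a segment of length $\ell\ge6\gamma$. Since

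$$\frac{\sqrt{2\ln(1/\theta)}}{p}=\sqrt{\frac{2q\ln(4/3)}{p}}\ge\frac{\sqrt q}{2}\qquad\text{and}\qquad4e^{\sqrt q/2}<6,$$

Proposition 2.1 shows that $6T\gamma e^{-\kappa\ell/12}$ is admissible. For $\ell<6\gamma$ this number exceeds $\gamma$, because $T\ge1$. Letting $\ell\to\delta(K)$, we see that

$$6T\gamma\,e^{-\kappa\delta(K)/12}\quad\text{is admissible.}\tag{3.6}$$

Next, $6T\gamma e^{-\kappa^2A(S)/6100}$ is admissible for every triangle $S\subseteq K$. If $A(S)\le72\gamma\,\delta(S)$, then $\kappa^2A(S)\le51\kappa\,\delta(K)$, and this follows from (3.6). Otherwise, it follows from Proposition 2.2 and

$$2T\gamma\,(3/4)^{\kappa^2A(S)/1728-q}\le6T\gamma\,e^{-\kappa^2A(S)/6100}.$$

Hence $6T\gamma e^{-\kappa^2A(K)/6100}$ is admissible. Together with (3.6) and

$$\max\{\kappa\delta(K)/12,\ \kappa^2A(K)/6100\}\ge10^{-4}\Lambda_p(K),$$

this proves (3.5). ■

**Proposition 3.4.** *Every nonempty bounded convex set $K$ satisfies $\omega(K)\le\gamma$. If $X$ has type $p>1$ with constant $T$, then $\omega(K)\le\varepsilon_p(K)$.*

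*Proof.* Let $M$ be outer $\gamma$-convex and $K\subseteq\operatorname{conv}M$. The closure of $M$ is outer $\gamma$-convex by [11, Proposition 2.4]. Define $f:=0$ on $\operatorname{cl}M$ and $f:=+\infty$ elsewhere on $D:=X$. Proposition 3.1 gives $\operatorname{dist}(K,M)\le\gamma$. Proposition 3.3 with $\alpha=0$ and $r=1$ gives the second assertion. ■

## 4. Lower Estimates

Two known results are needed here.

1. A closed set $M$ is outer $\gamma$-convex provided that $]x_0,x_1[$ meets $M$ whenever $x_0,x_1\in M$ and $\|x_0-x_1\|>\gamma$ [11, Proposition 2.5].
2. An infinite-dimensional normed space $Y$ contains, for all $n$ and $\varepsilon>0$, a subspace which is $(1+\varepsilon)$-isomorphic to $\ell^n_{p_Y}$. This is the Maurey–Pisier theorem [9]. For incomplete $Y$, apply it to the completion and approximate the basis vectors.

Simplices in $\ell_p^n$ are a standard source of lower bounds (see, for instance, Ivanov and Kadets [6]). The function $\sum a_i^p$ below plays a role similar to that of the entropy in [4].

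**Proposition 4.1.** *Let $K$ be a nonempty compact convex set such that $\operatorname{aff}K\ne X$ has finite dimension $d$. Then*

$$\omega(K)\ge\frac\gamma4\,m,\qquad\text{where }m:=\exp\big(-10^4d\,\Lambda_{p_X}(K)\big).$$

*If $p_X=1$, then $\omega(K)=\gamma$.*

*Proof.* Assume $0\in K$ and put $F:=\operatorname{span}K$. In each case below, $\varphi$ is the function from Proposition 2.3 for the indicated $k$. If $p_X>1$ and $k=8\kappa_{p_X}$, then (2.4) gives $\varphi\ge m$.

*Finite-dimensional $X$.* Here $p_X=2$, and we take $k:=8\kappa_2=4\sqrt2/\gamma$. Choose $u\in X$ with $\|u\|=\operatorname{dist}(u,F)=1$, and define

$$M:=\{x+\tfrac\gamma4\,yu:\ x\in K,\ y\in\mathbb R,\ \varphi(x)\le|y|\le1\}.\tag{4.1}$$

This set is compact, $K\subseteq\operatorname{conv}M$, and $\operatorname{dist}(K,M)\ge\gamma m/4$.

Consider two points of $M$ at a distance greater than $\gamma$, given by $(x_0,y_0)$ and $(x_1,y_1)$ with $|y_0|\ge|y_1|$. Then $\|x_0-x_1\|>\gamma/2$. The values of $\varphi$ at $x_0$ and $x_1$ are at most $|y_0|$, and by (2.3) so is its value at $x_{1/2}$. Applying (2.3) to $x_0$ and $x_{1/2}$, we get

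$$\varphi(x_{1/4})\le\frac{|y_0|}{\cosh\sqrt2}\le\frac{|y_0|}2\le|y_{1/4}|.$$

Hence $(x_{1/4},y_{1/4})$ gives a point of $M$ between the two points, and $M$ is outer $\gamma$-convex.

*Infinite-dimensional $X$.* Since $X$ is isomorphic to $F\oplus(X/F)$, the quotient $X/F$ has supremal type $p_X$. Fix $n\in\mathbb N$ and $\sigma\in\,]0,1[$. Applying the Maurey–Pisier theorem to $X/F$ and lifting the basis vectors, we find $u_1,\dots,u_n\in X$ such that

$$\|u_i\|\le1,\qquad\operatorname{dist}\Big(\sum c_iu_i,\,F\Big)\ge\sigma\|c\|_{p_X}\quad\text{for all }c\in\mathbb R^n.\tag{4.2}$$

Let $p\in\,]1,2]$, $\rho\in\,]0,\gamma/2[$ and $k>0$ satisfy

$$\cosh\big(k(\gamma-2\rho)\big)\ge2^{p-1}.\tag{4.3}$$

Define the compact set

$$M:=\Big\{x+\rho\sum_{i=1}^n\big(a_i-\tfrac1n\big)u_i:\ x\in K,\ a_i\ge0,\ \sum a_i=1,\ \sum a_i^p\ge\varphi(x)\Big\}.$$

Since $\varphi\le1$, each coordinate vector is a possible choice of $a$. Averaging over these choices shows that $K\subseteq\operatorname{conv}M$.

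If the points given by $(x_0,a)$ and $(x_1,a')$ are more than $\gamma$ apart, then $\|x_0-x_1\|>\gamma-2\rho$. By (2.3) and (4.3),

$$\sum\Big(\frac{a_i+a_i'}2\Big)^p\ge2^{-p}\sum\big(a_i^p+a_i'^{\,p}\big)\ge2^{1-p}\,\frac{\varphi(x_0)+\varphi(x_1)}2\ge\varphi(x_{1/2}).$$

Thus their midpoint belongs to $M$, and $M$ is outer $\gamma$-convex. It remains to choose the parameters.

If $p_X>1$, take $p:=p_X$, $\rho:=\gamma/4$ and $k:=8\kappa_p$. With $q:=1-1/p$, condition (4.3) follows from

$$\cosh(4\sqrt q)\ge1+8q\ge p\ge2^{p-1}.$$

Every $a$ occurring in $M$ has $\|a\|_p\ge m^{1/p}\ge m$. So (4.2) yields $\operatorname{dist}(K,M)\ge\frac\gamma4\sigma(m-n^{-q})$. Now let $n\to\infty$ and $\sigma\to1$.

If $p_X=1$, fix $\rho\in\,]0,\gamma/2[$ and $\varepsilon>0$. By (2.4), we can choose $k$ so small that $\varphi\ge1-\varepsilon$, and then $p>1$ so close to $1$ that (4.3) holds. For $a$ occurring in $M$, the set $I:=\{i:a_i>n^{-1/2}\}$ has at most $\sqrt n$ elements, and

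$$1-\varepsilon\le\sum a_i^p\le\sum_{i\in I}a_i+n^{-(p-1)/2}.$$

Consequently,

$$\sum\big|a_i-\tfrac1n\big|\ge2\sum_{i\in I}\big(a_i-\tfrac1n\big)\ge2\big(1-\varepsilon-n^{-(p-1)/2}-n^{-1/2}\big).$$

Using (4.2) and letting $n\to\infty$, we obtain $\omega(K)\ge2\rho\sigma(1-\varepsilon)$, which is arbitrarily close to $\gamma$. Proposition 3.4 gives the reverse inequality. ■

The verification given for (4.1) also applies to the closed set (1.2), because $\varphi(x)=e^{-12x/\gamma}$ satisfies (2.3) on $[0,\infty[$ with $k=6/\gamma>4\sqrt2/\gamma$. The assumption $\operatorname{aff}K\ne X$ cannot be omitted: by $(H_\gamma)$, we have $\omega([0,\gamma])=0$ in $X=\mathbb R$.

The two estimates together describe the behavior of $\omega$ under dilation.

**Proposition 4.2.** *Let $K$ be as in Proposition 4.1, with $d\ge1$. Then $\omega(tK)\to0$ as $t\to\infty$ if and only if $p_X>1$. In this case, for all sufficiently large $t$,*

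$$10^{-5}\le\frac{\ln(\gamma/\omega(tK))}{\kappa_{p_X}\delta(K)\,t+\kappa_{p_X}^2A(K)\,t^2}\le10^5d.$$

*Proof.* If $p_X=1$, then $\omega(tK)=\gamma$ for all $t>0$. Otherwise, $X$ has the type $p$ defined by $1-1/p=(1-1/p_X)/2$, and $\Lambda_p\ge\Lambda_{p_X}/2$. The denominator equals $\Lambda_{p_X}(tK)$ and tends to infinity. So the assertion follows from Propositions 3.4 and 4.1. ■

## 5. Straight Lines and Optimization Properties

By Proposition 4.1, an outer $\gamma$-convex subset of $\ell_1$ can keep a distance of almost $\gamma$ from an arbitrarily long segment of its hull. For entire lines the situation is different, whatever the space.

**Proposition 5.1.** *Let $M\subseteq X$ be closed and outer $\gamma$-convex, and let $L$ be a straight line in $\operatorname{cl}\operatorname{conv}M$. Then each closed segment of length $\gamma$ in $L$ meets $M$.*

*Proof.* Write $L=z+\mathbb Re$ with $\|e\|=1$. We first show that

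$$\text{for }x\in M,\text{ each closed segment of length }\gamma\text{ in }x+\mathbb Re\text{ meets }M.\tag{5.1}$$

Proposition 3.4, applied to single points, gives $x^n\in M$ with $\|x^n-z-ne\|\le2\gamma$. The unit vectors $e^n:=(x^n-x)/\|x^n-x\|$ tend to $e$. For $t\ge0$ and large $n$, property $(H_\gamma)$ provides a point of $M$ in $x+[t,t+\gamma]e^n$. Since $M$ is closed, it meets $x+[t,t+\gamma]e$. The same holds for $-e$. Thus $M\cap(x+\mathbb Re)$ is unbounded in both directions, and $(H_\gamma)$ implies (5.1).

The set $N:=M+\mathbb Re$ is closed. Indeed, let $y^n\in N$ tend to $y$. By (5.1), $y^n+s_ne\in M$ for some $s_n\in[0,\gamma]$. A convergent subsequence of $(s_n)$ shows that $y\in N$.

Moreover, $N$ is convex. To see this, let $x,y\in M$ and $\lambda\in[0,1]$. By (5.1), there are $y^n\in M\cap(y+\mathbb Re)$ with $\|y^n\|\to\infty$. By (1.1), there are $\mu_n\to\lambda$ with $(1-\mu_n)x+\mu_ny^n\in M$. Hence $(1-\mu_n)x+\mu_ny\in N$, and in the limit $(1-\lambda)x+\lambda y\in N$.

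It follows that $L\subseteq\operatorname{cl}\operatorname{conv}M\subseteq N$. So $L$ contains a point of $M$, and (5.1) completes the proof. ■

The set (1.2) shows that a half-line cannot take the place of $L$.

A convex function which is bounded above on $X$ is constant. Proposition 5.1 gives the counterpart for outer $\gamma$-convex functions.

**Proposition 5.2.** *Let $f:X\to\mathbb R$ be lower semi-continuous, outer $\gamma$-convex and bounded above. Then every closed segment of length $\gamma$ contains a global minimizer of $f$.*

*Proof.* Let $\alpha>\inf f$ and choose $x$ with $f(x)<\alpha$. The set $M:=\{f\le\alpha\}$ is closed and outer $\gamma$-convex. For $\|e\|=1$, $t\ge0$ and $n>t+\gamma$, apply (3.1) to $x$ and $x+ne$. This yields $s\in[t,t+\gamma]$ with

$$f(x+se)\le f(x)+\frac{t+\gamma}{n}\big(\sup f-f(x)\big).$$

The right-hand side is less than $\alpha$ for large $n$. Hence $\operatorname{conv}M=X$.

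By Proposition 5.1, every closed segment $S$ of length $\gamma$ satisfies $\min_Sf\le\alpha$, the minimum being attained by lower semi-continuity. Since $\alpha>\inf f$ is arbitrary, $\min_Sf=\inf f$. ■

Finally, suppose that a constrained minimization problem is relaxed by replacing $f$ with $\operatorname{conv}f$. If $f$ is outer $\gamma$-convex and Lipschitz with constant $r$, then Proposition 3.1 bounds the resulting error by $r\gamma$. The error is exponentially smaller when the relaxed problem has a large solution set.

**Proposition 5.3.** *Let $X$ have type $p>1$ with constant $T$, and let $f:D\to\mathbb R$ be outer $\gamma$-convex and Lipschitz with constant $r$. Let $C\subseteq D$, and suppose that $\operatorname{conv}f$ attains a finite minimum over $C$ at every point of a nonempty bounded convex set $K\subseteq C$. Then*

$$0\le\inf_Cf-\min_C\operatorname{conv}f\le r\,\varepsilon_p(K).$$

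*Proof.* The first inequality follows from $\operatorname{conv}f\le f$. For the second, note that $\inf_Cf\le f(x)+r\operatorname{dist}(x,K)$ for all $x\in D$, and apply Proposition 3.3. ■

## 6. Concluding Remarks

The dimension $d$ enters (1.4) only through John's theorem in Proposition 2.3. It can therefore be replaced by $1$ if the norm on $\operatorname{span}(K-K)$ is Euclidean. In particular, in a Hilbert space the exponents in (1.3), with $p=2$, and in (1.4) agree up to an absolute factor.

The numerical constants are far from optimal, and we have not determined the exact rates. For a plane convex body $K$ in a Hilbert space of dimension at least three, our estimates show that $\gamma^2\ln(\gamma/\omega(K))$ stays between two absolute positive multiples of the area of $K$ as $\gamma\to0$. Under motion by curvature, a convex curve vanishes in a time proportional to the enclosed area. In view of [8], it is natural to ask whether this quantity has a limit which is exactly proportional to the area. We leave this question open.
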